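\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{On the local minimizers of t-SNE for data visualization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The t-SNE energy is non-convex, and the pictures used in practice come from local optimization. We prove structure theorems that hold at \emph{every local minimizer} of the unmodified discrete energy. The main result is that planar t-SNE has no crowded local minimizers. Suppose the data have intrinsic dimension $d$ and the perplexity is of order $k$. Let $A$ be the attraction energy, which measures the logarithm of the distance at which neighbors are drawn. Then at every local minimizer the Kullback-Leibler divergence is at most $(d+3)A+C$, and the neighbors of a data point have geometric mean rank at most $Cke^{(d+3)A}$ in the picture. The constants depend neither on the number of points $n$ nor on the ambient dimension. A local minimizer with bounded $A$ therefore preserves neighborhoods, and its diameter is at least of order $\sqrt{(n/k)\log(n/k)}$.

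We then turn to the continuum energy of Calder, Huang, Murray and Pickarski. In embedding dimensions two and three, we show that its attraction and repulsion terms cannot both arise as limits along local minimizers, for any data and any spatial scaling. We also solve their existence problem in equal dimensions. In the plane, a minimizer exists exactly when the data density is the Jacobian of an injective holomorphic map. In higher dimensions the energy is unbounded below.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A visualization method represents data points $x_1,\dots,x_n$ by points $y_1,\dots,y_n$ in $\R^m$, usually with $m=2$. A useful picture has to do two things. It should draw similar data points near one another, and it should not bury them among unrelated points. The first task is easy, since any Lipschitz map accomplishes it. The second is hard once the intrinsic dimension of the data exceeds $m$, because a smooth map then superimposes many distant parts of the data. This lack of room is known as the \emph{crowding problem}. It led van der Maaten and Hinton \cite{vH} to replace the Gaussian output kernel of the Stochastic Neighbor Embedding \cite{HR} by a heavy-tailed one. The resulting algorithm, t-SNE, is empirically very good at preserving nearest neighbors \cite{BBK}.

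The theory of t-SNE has developed along several lines. The early exaggeration phase is known to recover well-separated clusters \cite{LS,AHK,CM}. Global minimizers have been studied when the perplexity is proportional to $n$ \cite{AF}, when it is sublinear \cite{MP}, and for nearly equidistant data, where the picture collapses \cite{LM}. The gradient flow for fixed $n$ is analyzed in \cite{JW,W}. Critical points can misrepresent clusters and outliers \cite{BSV}, and symmetries can be used to produce many of them \cite{HM}. To our knowledge, no earlier result bounds crowding at the local minimizers that gradient descent finds.

Our starting point is the work of Calder, Huang, Murray and Pickarski \cite{CHMP}. For data in $\R^d$ and a graph of bandwidth $h\to0$, they evaluate the t-SNE energy on configurations $y_i=(s/h)T(x_i)$ with $T$ smooth, and they identify a limiting functional of Perona-Malik type. For $d>m$ they show that cutting the domain into many pieces drives this functional to $-\infty$. They point out that gradient descent is unlikely to find such elaborate competitors, so the functional may still describe the algorithm. They also ask which scale $s$ is the right one, and what the discrete embeddings converge to. To address these questions one has to understand local minimizers, for which comparison with distant competitors is not available.

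\subsection{Outline and summary of contributions}

We use only first and second order optimality conditions. Write the energy as $A+\log Z$, where
\[A=\sum_{i\ne j}p_{ij}\log(1+|y_i-y_j|^2),\qquad Z=\sum_{i\ne j}\frac1{1+|y_i-y_j|^2}.\]
The attraction $A$ is bounded when neighbors are drawn close together, and $Z/n$ measures how many points are drawn near a typical point. Our main result, Theorem \ref{thm:main}, concerns data of intrinsic dimension $d$ in which each point has about $k$ neighbors. It shows that \emph{every} local minimizer in the plane satisfies
\begin{equation}\label{eq:intro}
\frac Zn\le Ck\,e^{(d+2)A}.
\end{equation}
So at a local minimizer, success at the first task implies success at the second. By contrast, a Lipschitz map at the scale $1/h$ has bounded $A$, while $Z/n$ is at least of order $kh^{2-d}\log(1/h)$.

The bound holds at fixed perplexity, at approximate local minimizers, and for the late iterates of gradient descent from almost every initialization. It controls the ranks of neighbors, the Kullback-Leibler divergence and the size of the picture. For $d\ge3$ it forces long tears (Theorem \ref{thm:tears}). Local optimality alone thus produces the cutting and spreading that appear in the nonexistence proof of \cite{CHMP}. We do not bound $A$ itself at an arbitrary local minimizer, although we show that local minimizers with bounded $A$ exist.

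The bound \eqref{eq:intro} comes from an inequality valid for all affinities, Theorem \ref{thm:stability}, which is proved in Section \ref{sec:second}. Suppose a picture superimposes many unrelated patches of data. If the picture is grainy, then sliding the patches independently lowers the repulsion. If it is smooth, then the balance of forces under dilation makes most edges long. Compression waves, out of phase on different patches, then lower the attraction. We test the Hessian against one random field that makes both moves. Averaging a second variation over test fields is a classical device, familiar from Earnshaw's theorem and from Lawson and Simons \cite{LawS}.

Section \ref{sec:continuum} concerns the continuum energy. Theorem \ref{thm:nolimit} shows that for $m=2,3$ its two terms cannot both be obtained as limits along local minimizers. Theorem \ref{thm:P1} decides when it has a minimizer for $d=m\ge2$, which is problem (P1) of \cite{CHMP}. Section \ref{sec:conclusion} lists some questions that remain.

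\section{Second variation of the t-SNE energy}\label{sec:second}

In this section the affinities are arbitrary.

\subsection{The energy and its stable configurations}

Let $p_{j|i}\ge0$ satisfy $p_{i|i}=0$ and $\sum_jp_{j|i}=1$, and set $p_{ij}=(p_{j|i}+p_{i|j})/(2n)$. For $Y=(y_1,\dots,y_n)\in(\R^m)^n$ we write
\[w(z)=\frac1{1+|z|^2},\qquad \phi=-\log w,\qquad z_{ij}=y_i-y_j,\qquad w_{ij}=w(z_{ij}).\]
We set $Z=\sum_{i\ne j}w_{ij}$ and $q_{ij}=w_{ij}/Z$ for $i\neq j$. Both $P=(p_{ij})$ and $Q=(q_{ij})$ are probability distributions on pairs $i\ne j$. We regard $z=z_{ij}$ as a random variable under them, with expectations $\E_P$ and $\E_Q$. A sum written $\sum_{i,j}$ includes the diagonal. The t-SNE loss is
\begin{equation}\label{eq:KL}
\KL(P\|Q)=\sum_{i\ne j}p_{ij}\log p_{ij}+E(Y),\qquad E=A+\log Z,\qquad A=\E_P\phi.
\end{equation}

\begin{definition}
A configuration $Y$ is \emph{stable} if $\nabla E(Y)=0$ and $D^2E(Y)\ge0$. For $\eps\ge0$, it is \emph{$\eps$-stable} if
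\[\frac d{d\lambda}\Big|_{\lambda=1}E(\lambda Y)\ge-\eps\qquad\text{and}\qquad D^2E(Y)[u,u]\ge-\frac\eps n\sum_i|u_i|^2\quad\text{for all }u\in(\R^m)^n.\]
\end{definition}

Local minimizers are stable, and stable configurations are $0$-stable. Since $z\cdot\nabla\phi=2(1-w)$, we have
\begin{equation}\label{eq:dilation}
\frac d{d\lambda}\Big|_{\lambda=1}E(\lambda Y)=2(\E_Qw-\E_Pw).
\end{equation}
This identity also governs the second moment along the gradient flow \cite{W}. It gives $\E_Pw=\E_Qw$ at stable configurations and $\E_Pw\le\E_Qw+\eps/2$ at $\eps$-stable ones.

\subsection{Random perturbations}

A \emph{localizer} is a symmetric positive semidefinite matrix $\chi=(\chi_{ij})$ with $\chi_{ii}=1$ and $0\le\chi_{ij}\le1$. One example is the indicator that $i$ and $j$ lie in the same part of a partition. Another is a Gaussian kernel on the data. We associate with $\chi$ the quantities
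\[\kappa=\sum_{i\ne j}p_{ij}(1-\chi_{ij}),\qquad S=\sum_{i,j}\chi_{ij}w_{ij}.\]
For a partition, $\kappa$ is the weight of the cut edges and $S$ is the repulsion within the parts. For $t\ge0$ we define
\[\Gamma_t(z)=(I-2t\,z\otimes z)\,g(z),\qquad g(z)=e^{-t|z|^2},\]
and we write $M:M'$ for the Frobenius product of matrices.

\begin{lemma}\label{lem:average}
If $Y$ is $\eps$-stable, $\chi$ is a localizer and $t\ge0$, then
\begin{equation}\label{eq:average}
\sum_{i,j}\Big(p_{ij}D^2\phi(z_{ij})+\frac1ZD^2w(z_{ij})\Big):\big(I-\chi_{ij}\Gamma_t(z_{ij})\big)\ge-\frac{m\eps}2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^m$. Then $\Gamma_t(z)=\E[\xi\otimes\xi\,\cos(\sqrt{2t}\,\xi\cdot z)]$, so the block matrix $(\Gamma_t(z_{ij}))$ is positive semidefinite. By the Schur product theorem, so is $(\chi_{ij}\Gamma_t(z_{ij}))$. Let $u$ be a centered Gaussian vector with the latter covariance, and put $u_{ij}=u_i-u_j$. Then $\E|u_i|^2=m$ and $\E[u_{ij}\otimes u_{ij}]=2(I-\chi_{ij}\Gamma_t(z_{ij}))$. The Hessian is
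\begin{equation}\label{eq:hessian}
D^2E[u,u]=\sum_{i,j}\Big(p_{ij}D^2\phi(z_{ij})+\frac1ZD^2w(z_{ij})\Big)[u_{ij},u_{ij}]-\Big(\frac1Z\sum_{i,j}\nabla w(z_{ij})\cdot u_{ij}\Big)^2,
\end{equation}
where the diagonal terms vanish. We discard the square and take expectations.
\end{proof}

To evaluate \eqref{eq:average} we use $D^2f:\Gamma_t=g\,(\Delta f-2tD^2f[z,z])$. With $v=1-w\in[0,1)$, direct computation gives
\begin{equation}\label{eq:formulas}
\begin{aligned}
\Delta\phi&=(2m-4)w+4w^2,&\qquad D^2\phi[z,z]&=2v-4v^2\in[-2,\,-2+6w],\\
\Delta w&=(8v-2m)w^2,& D^2w[z,z]&=(8v^2-2v)w\le6w.
\end{aligned}
\end{equation}
Since $(1-g)w\le t$, it follows for $m=2$ that
\begin{equation}\label{eq:gain}
D^2\phi:(I-\Gamma_t)\le4w^2(1-g)+4tg(3w-1)\le16tw-4tg.
\end{equation}
The term $-4tg$ is the gain in attraction from a compression wave.

\subsection{Stability inequalities}

The gain in repulsion from independent translations is measured by
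\[G=-\sum_{i,j}\Delta w(z_{ij}).\]
To estimate it in the plane, we use the density of pairs at the length scale $t^{-1/2}$, namely
\[F(t)=t\sum_{i,j}e^{-t|z_{ij}|^2}=\frac1{4\pi}\int_{\R^2}e^{-|\xi|^2/4t}\Big|\sum_je^{\mathrm i\xi\cdot y_j}\Big|^2d\xi .\]
The second expression shows that $F$ is nondecreasing. Writing $w$ and $w^2$ as mixtures of Gaussians gives
\begin{equation}\label{eq:mixture}
Z+n=\int_0^\infty e^{-t}F(t)\frac{dt}t,\qquad Z\,\E_Qw+n=\int_0^\infty e^{-t}F(t)\,dt .
\end{equation}

\begin{lemma}\label{lem:grain}
For every configuration in $\R^2$ and every $r>4$,
\[\E_Qw\le\frac{r^2G}{16Z}+\frac1{2\log(r/4)}.\]
\end{lemma}
\begin{proof}
In the plane, $-\Delta e^{-t|z|^2}=4t\,\partial_t(te^{-t|z|^2})$. Therefore $G=4\int_0^\infty te^{-t}F'(t)\,dt\ge0$. Integrating by parts in \eqref{eq:mixture} gives
\[Z\,\E_Qw+n=\int_0^\infty e^{-t}F'(t)\,dt,\qquad Z+n=\int_0^\infty\ell(t)e^{-t}F'(t)\,dt,\qquad \ell(t)=\int_0^\infty\frac{e^{-a}}{t+a}\,da.\]
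For $t\le4/r^2$ we have
\[\ell(t)\ge\int_0^1\frac{1-a}{t+a}\,da\ge\log\frac1t-1\ge2\log\frac r4 .\]
Splitting the first integral at $t=4/r^2$ and using $F'\ge0$, we obtain
\[Z\,\E_Qw+n\le\frac{r^2G}{16}+\frac{Z+n}{2\log(r/4)}.\]
The left side is at least $(Z+n)\E_Qw$. Dividing by $Z+n$ completes the proof.
\end{proof}

\begin{theorem}[Stability inequality]\label{thm:stability}
Let $Y$ be an $\eps$-stable configuration in $\R^2$. For every localizer $\chi$ and every $r>4$,
\begin{equation}\label{eq:stability}
\E_P\,e^{-|z|^2/r^2}\le\frac2{\log(r/4)}+r^2\Big(2\kappa+\frac{4S}Z+\eps\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $t=r^{-2}<1$. By \eqref{eq:formulas},
\[D^2\phi:\Gamma_t\le4w^2+4t\le8,\qquad -D^2w:\Gamma_t\le4w^2+12tw\le16w.\]
We write $I-\chi_{ij}\Gamma_t=(I-\Gamma_t)+(1-\chi_{ij})\Gamma_t$ and apply \eqref{eq:gain}. This bounds the attraction part of \eqref{eq:average} by $16t\,\E_Pw-4t\,\E_Pg+8\kappa$. The repulsion part is at most $(16S-G)/Z$. Hence
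\[4t\,\E_Pg\le16t\,\E_Pw-\frac GZ+8\kappa+\frac{16S}Z+\eps.\]
By \eqref{eq:dilation} and Lemma \ref{lem:grain},
\[16t\,\E_Pw-\frac GZ\le\frac{8t}{\log(r/4)}+8t\eps.\]
We combine these bounds, divide by $4t$, and use $2\le r^2/8$.
\end{proof}

Taking $\chi_{ij}\equiv1$ instead gives a comparison between the distributions of $|z|$ under $P$ and $Q$. We will need it in Section \ref{sec:continuum}.

\begin{proposition}[Compression inequality]\label{prop:compression}
Let $Y$ be stable and let $r>0$. Then
\begin{align}
\E_P\,e^{-|z|^2/r^2}&\le4\,\E_Qw+4\,\E_Q\min\Big\{1,\frac{r^2}{|z|^2}\Big\}&&\text{if }m=2,\label{eq:comp2}\\
\E_P\frac{r^2}{r^2+|z|^2}&\le8\,\E_Qw+8\,\E_Q\frac r{\sqrt{r^2+|z|^2}}&&\text{if }m=3.\label{eq:comp3}
\end{align}
\end{proposition}
\begin{proof}
We use Lemma \ref{lem:average} with $\chi_{ij}\equiv1$, together with $\E_Pw=\E_Qw$. For $m=2$ and $t=r^{-2}$,
\[D^2w:(I-\Gamma_t)\le4w^2(1-g)+12tgw\le16tw\min\{1,r^2/|z|^2\}.\]
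Together with \eqref{eq:gain}, this gives \eqref{eq:comp2}.

For $m=3$, the formulas \eqref{eq:formulas} show that for every $t>0$,
\[0\le\E_P\big[(1-g)(2w+4w^2)+4tg(3w-1)\big]+\E_Q\big[2(1-g)w+12tg\big].\]
We integrate against $(4\pi)^{-1/2}t^{-3/2}e^{-r^2t}\,dt$. With $b=\sqrt{r^2+|z|^2}$, the function $1-g$ integrates to $b-r$, and $tg$ integrates to $1/(2b)$. Since $(b-r)w\le1/(b+r)$, the first bracket integrates to at most
\[\frac{2+4w}{b+r}+\frac{6w-2}b\le-\frac r{b^2}+\frac{8w}r.\]
The second integrates to at most $8/b$. Multiplying by $r$ gives \eqref{eq:comp3}.
\end{proof}

\section{Absence of crowding on low dimensional data}\label{sec:crowding}

We now apply Theorem \ref{thm:stability} with a localizer built from the data. In this section $m=2$, except in Remark \ref{rem:higher}.

\subsection{Notation and assumptions}

The main theorem is deterministic and needs only the following assumption.

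\begin{assumption}\label{ass:main}
The points $x_1,\dots,x_n$ lie in a Euclidean space of any dimension, and there are numbers $d,h>0$ and $k,\Lambda\ge1$ with the following properties.
\begin{enumerate}[(i)]
\item {\bf Locality:} $\sum_{i\ne j}p_{ij}|x_i-x_j|^2\le\Lambda h^2$.
\item {\bf Dimension:} For every $R\ge1$, at most $\Lambda nkR^d$ ordered pairs $(i,j)$, including those with $i=j$, satisfy $|x_i-x_j|\le Rh$.
\end{enumerate}
\end{assumption}

In the two models below, the assumption holds with probability tending to one, with $k=nh^d$ and with $\Lambda$ independent of $n$. This is verified in Appendix \ref{app:graphs}.
\begin{itemize}
\item[(G1)] {\bf Nearest neighbor graphs.} The $x_i$ are i.i.d.\ with a compactly supported law $\mu$. We assume $d\ge2$ and $cr^d\le\mu(B(x,r))\le Cr^d$ for $x$ in the support and $r$ up to its diameter. Each $p_{\cdot|i}$ is supported on the $k$ nearest neighbors of $x_i$, where $1\le k<n$ is arbitrary. This covers continuous positive densities on compact submanifolds, with the usual sparse affinities \cite{vdM} at fixed perplexity.
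\item[(G2)] {\bf The graphs of \cite{CHMP}.} The $x_i$ are i.i.d.\ with density $\rho_X$ on a bounded connected Lipschitz domain $\Omega\subset\R^d$. For $j\ne i$, the weight $p_{j|i}$ is proportional to $\eta(|x_i-x_j|/(\sigma(x_i)h))$. The functions $\rho_X$ and $\sigma$ are bounded between positive constants. The kernel $\eta\ge0$ is bounded and nonincreasing, and $\eta(|\cdot|)$ has unit mass and finite second moment. Finally, $h\to0$ and $nh^d/\log n\to\infty$.
\end{itemize}

{\bf Notation:} The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\Lambda$, and on the fixed ingredients of the model when one is specified. We let $D$ be the smallest number $D\ge1$ with $P(|z|\le D)\ge\frac12$. Thus $D$ is the median distance between neighbors in the picture, or $1$ if that is larger. If $D>1$ then $P(|z|\ge D)\ge\frac12$, and so
\begin{equation}\label{eq:median}
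D\le e^A,\qquad D\le\max\{1,2\,\E_P|z|\}.
\end{equation}
We write $\rank_i(j)$ for the number of $l\ne i$ with $|y_i-y_l|\le|y_i-y_j|$. We write $\mathrm{Perp}$ for the smallest perplexity, that is, exponential of the entropy, among the distributions $p_{\cdot|i}$.

\subsection{Neighborhood preservation}

\begin{lemma}\label{lem:Z}
Let Assumption \ref{ass:main} hold and let $Y$ be $\eps$-stable. Suppose that $r>4$ and $0<\delta\le1$ satisfy
\[\E_P\,e^{-|z|^2/r^2}\ge\frac2{\log(r/4)}+\eps r^2+\delta.\]
Then $Z\le Cnk(r^2/\delta)^{1+d/2}$.
\end{lemma}
\begin{proof}
Let $R^2=4\Lambda r^2/\delta$ and $\chi_{ij}=\exp(-|x_i-x_j|^2/(Rh)^2)$. This is a localizer, and locality gives $2\kappa r^2\le2\Lambda r^2/R^2=\delta/2$. Theorem \ref{thm:stability} then yields $Z\le8r^2S/\delta$. By the dimension assumption,
\[S\le\sum_{i,j}\chi_{ij}=\int_0^\infty e^{-a}\,\#\{(i,j):|x_i-x_j|\le\sqrt a\,Rh\}\,da\le CnkR^d.\qedhere\]
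\end{proof}

\begin{theorem}[No crowding]\label{thm:main}
There is an absolute constant $\eps_0>0$ with the following property. Let Assumption \ref{ass:main} hold. Let $Y$ be a local minimizer in $\R^2$, or more generally an $\eps$-stable configuration with $\eps\le\eps_0D^{-2}$. Then
\begin{equation}\label{eq:main}
Z\le CnkD^{d+2}\le Cnk\,e^{(d+2)A}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}[(i)]
\item {\bf Ranks:} $\displaystyle\frac1n\sum_{i\ne j}p_{j|i}\log\rank_i(j)\le\log k+(d+3)A+C$.
\item {\bf Loss:} $\KL(P\|Q)\le(d+3)A+\log(k/\mathrm{Perp})+C$.
\item {\bf Size:} A disc of radius $L\ge2$ contains at most $CL\sqrt{nkD^{d+2}/\log L}$ of the points $y_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $r=4e^8D$ and $\eps_0=1/(400e^{16})$. Then
\[\E_Pe^{-|z|^2/r^2}\ge\tfrac12e^{-D^2/r^2}\ge0.49,\qquad \frac2{\log(r/4)}\le0.25,\qquad \eps r^2\le0.04.\]
Lemma \ref{lem:Z} with $\delta=1/5$ and \eqref{eq:median} give \eqref{eq:main}. The other assertions follow from \eqref{eq:main} alone.

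(i) Since $w$ decreases with distance,
\begin{equation}\label{eq:rank}
\rank_i(j)\,w_{ij}\le Z_i:=\sum_{l\ne i}w_{il}.
\end{equation}
The left side of (i) is therefore at most $A+\frac1n\sum_i\log Z_i\le A+\log(Z/n)$.

(ii) The distribution $(p_{j|i}/n)$ and its transpose have entropy at least $\log(n\,\mathrm{Perp})$. By concavity, so does $P$. Now use \eqref{eq:KL}.

(iii) If the disc contains $N$ points, then $F(t)\ge F(L^{-2})\ge e^{-4}N^2L^{-2}$ for $t\ge L^{-2}$. Integrating over $L^{-2}\le t\le1$ in \eqref{eq:mixture} gives
\begin{equation}\label{eq:disc}
Z+n\ge2e^{-5}N^2L^{-2}\log L.
\end{equation}
Since $kD^{d+2}\ge1$, the claim follows.
\end{proof}

\begin{remark}\label{rem:smooth}
Consider either model, with $d\ge2$ and $h\to0$. Let $y_i=T(x_i)/h$ for a Lipschitz map $T$, such as a linear projection. Then $A$ is bounded, while \eqref{eq:disc} gives $Z\ge cnk\,h^{2-d}\log(1/h)$. So these configurations fail to be $\eps$-stable for some $\eps>0$ that does not depend on $n$.

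More generally, write local minimizers as $y_i=(s_n/h)T_n(x_i)$, and suppose that
\[s_n\ge1,\qquad D=O(s_n),\qquad s_n^{d+4}=o\big(h^{2-d}\log(1/h)\big).\]
By (iii), every disc of fixed radius contains $o(n)$ of the points $T_n(x_i)$. In this range of scalings, all the mass escapes to infinity.
\end{remark}

There is also a guarantee that can be read from the picture, without knowing which points are neighbors.

\begin{corollary}\label{cor:certificate}
Let Assumption \ref{ass:main} hold, let $Y$ be stable, and set $\theta=\sum_{i\ne j}w_{ij}^2/\sum_{i\ne j}w_{ij}$. Then
\[\frac1n\sum_{i\ne j}p_{j|i}\,\mathbf 1\{\rank_i(j)\le e^{C/\theta}k\}\ge\frac\theta2 .\]
\end{corollary}
\begin{proof}
By \eqref{eq:dilation}, $\E_Pw=\theta$. We have $w\le e^{-|z|^2/r^2}+r^{-2}$, because $w\le1-|z|^2/r^2$ when $1+|z|^2\le r^2$. Lemma \ref{lem:Z} therefore applies with $r=4e^{8/\theta}$ and $\delta=\theta/2$, and gives $Z\le e^{C/\theta}nk$. By \eqref{eq:rank}, the pairs with $\rank_i(j)>2Z/(n\theta)$ contribute at most $\theta/2$ to the sum $\frac1n\sum p_{j|i}w_{ij}=\theta$. The remaining pairs have weight at least $\theta/2$, since $w\le1$.
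\end{proof}

\begin{remark}\label{rem:higher}
For stable configurations in $\R^m$ with $m\ge3$, we have $Z\le CnkD^{2d+4}$, where $C$ also depends on $m$. Hence (i) and (ii) hold with $2d+5$ in place of $d+3$.

To prove this, put $W_l=\sum_{i,j}w_{ij}^l$. We claim that $GW_1\ge4W_2^2$. For $m\ge4$ this follows from $-\Delta w\ge8w^3$ and the Cauchy-Schwarz inequality. For $m=3$, the Fourier transforms of $w$ and $w^2$ are $2\pi^2e^{-|\xi|}/|\xi|$ and $\pi^2e^{-|\xi|}$. So $W_1$, $2W_2$ and $G$ are the integrals of $1$, $|\xi|$ and $|\xi|^2$ against one positive measure, and Cauchy-Schwarz applies again. Since $W_2\ge W_1\E_Qw$, Lemma \ref{lem:average} with $t=0$ gives
\[\frac1{4D^4}\le4(\E_Pw)^2\le\frac GZ\le2m\Big(\kappa+\frac SZ\Big).\]
Now use the localizer of Lemma \ref{lem:Z} with $R=4\sqrt{m\Lambda}\,D^2$.
\end{remark}

We next check that the regime of bounded attraction is not empty, and that \eqref{eq:main} has the right order in it. The competitor below uses a randomly shifted dyadic grid, a standard tool in geometric algorithms.

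\begin{proposition}\label{prop:nonempty}
In model (G2), with probability tending to one, $E$ has a minimizer, and it satisfies $A\le C$ and $Z\ge cnk$.
\end{proposition}
\begin{proof}
Assume $\Omega\subset[0,2^{J-1}h)^d$, and translate the data by a uniform random vector in this cube. Let $b_l(x)\in\{0,\dots,2^d-1\}$ be the position, within its parent, of the dyadic cube of side $2^lh$ containing $x$. Put $B=2^{d+1}$ and $y_i=\sum_{l=0}^{J-1}B^lb_l(x_i)e_1$. If $l$ is the last index at which the digits of $x_i$ and $x_j$ differ, then $B^l/2\le|z_{ij}|\le B^{l+1}$. This happens with probability at most $\sqrt d\,|x_i-x_j|/(2^lh)$, and for at most $Cnk2^{dl}$ pairs. All digits agree for at most $Cnk$ pairs. Summing over $l$, we find a shift with $A\le C$ and $Z\le Cnk$.

Now let $Y$ be any configuration with $E(Y)\le\log(nk)+C$, and put $\omega=Z/(nk)$. Then $\E_P\log(\omega/w)\le C$. Lemma \ref{lem:graphs} gives $p_{ij}\le C/(nk)$, so also $\E_P(w/\omega)\le C$. Hence $\E_P\log^+(\omega/w)\le C$, and at least $cnk$ pairs have $w_{ij}\ge c\omega$. It follows that $F(t)\ge F(\omega)\ge c_1Z$ for $t\ge\omega$. Restricting the next integral to $\omega\le t\le\min\{1,c_1k\omega/2\}$ gives
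\[Z=\int_0^\infty e^{-t}(F(t)-nt)\frac{dt}t\ge\frac{c_1Z}{2e}\log\min\Big\{\frac1\omega,\frac{c_1k}2\Big\}.\]
Since $k\to\infty$, we conclude that $\omega\ge c$, and therefore $A\le C$.

Finally, fix $P$. The bound on $E=-\E_P\log q_{ij}$ bounds $q_{ij}$ below whenever $p_{ij}>0$. So $w_{ij}=Zq_{ij}$ is bounded below on every edge. As the graph is connected, minimizing sequences are bounded up to translation.
\end{proof}

\subsection{Tearing}

An uncrowded picture of data with $d\ge3$ cannot keep all neighbors together.

\begin{theorem}\label{thm:tears}
Consider model (G2) with $d\ge3$. With probability tending to one, every stable configuration satisfies
\begin{equation}\label{eq:tears}
\E_P\min\{|z|,t\}\ge c\,t^{1-2/d}D^{-1-2/d}\qquad\text{for all }t\ge1\text{ with }t^2D^{d+2}\le ch^{-d}.
\end{equation}
Whatever the value of $D$, it also satisfies $\E_P|z|\ge c\,h^{-(d-2)/(d+4)}$.
\end{theorem}
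\begin{proof}
Fix a cube in $\Omega$ and divide it into cells indexed by $\{1,\dots,M\}^d$, with $M$ even. We take the side of a cell to be a small multiple of $h$, so $M^d$ is comparable to $n/k$. By Lemma \ref{lem:graphs}, each cell contains between $ck$ and $Ck$ points, and $p_{ij}\ge c/(nk)$ for points in adjacent cells.

Let $\delta(a,b)$ be the average of $\min\{|z_{ij}|/t,1\}$ over $x_i$ in cell $a$ and $x_j$ in cell $b$. This quantity satisfies the triangle inequality. With $\tau=\E_P\min\{|z|/t,1\}$, its sum over adjacent cells is at most $CM^d\tau$.

For an integer $1\le R\le M/2$, let $\bar\delta$ be the average of $\delta(a,a+e)$ over $a\in\{1,\dots,M/2\}^d$ and $e\in\{1,\dots,R\}^d$. For each $e$, we translate a fixed monotone lattice path from $0$ to $e$ by each $a$ and sum along the paths. This gives $\bar\delta\le CR\tau$. On the other hand, at most $2t^2Z$ pairs $i\ne j$ have $|z_{ij}|\le t$. By \eqref{eq:main},
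\[1-\bar\delta\le\frac{Ct^2Z}{k^2M^dR^d}\le\frac{C_1t^2D^{d+2}}{R^d}.\]
We choose $R=\lceil(2C_1t^2D^{d+2})^{1/d}\rceil$, which the restriction on $t$ permits. Then $\bar\delta\ge\frac12$, so $\tau\ge c/R$. This is \eqref{eq:tears}.

If some $t$ is admissible, the largest one gives $D^{1+d/2}\,\E_P|z|\ge ch^{1-d/2}$. Otherwise $D\ge ch^{-d/(d+2)}$. In both cases the last assertion follows from \eqref{eq:median}.
\end{proof}

The quantity $\E_P|z|$ is the graph total variation of the rescaled map $x_i\mapsto hy_i$. It therefore diverges polynomially along every sequence of local minimizers. If $D$ stays bounded, then the median edge has length $O(1)$ while the mean length is at least $ch^{1-d/2}$.

\subsection{Gradient descent}

\begin{corollary}\label{cor:GD}
Let Assumption \ref{ass:main} hold and suppose the graph of $P$ is connected. Let $Y^{l+1}=Y^l-\tau\nabla E(Y^l)$, where $0<\tau<1/\sup\|D^2E\|$. For Lebesgue almost every $Y^0$, all conclusions of Theorem \ref{thm:main} hold at $Y^l$ for all sufficiently large $l$.
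\end{corollary}
\begin{proof}
The function $E$ is real analytic, and its Hessian is bounded by \eqref{eq:hessian}. For such a function and step size, the iterates either converge or tend to infinity in norm \cite{AMA}. Moreover, the initial points whose iterates converge to a critical point with a negative Hessian eigenvalue form a null set \cite{Lee}.

So for almost every $Y^0$, a limit is stable if it exists. Since $Z$ and $D$ are continuous in $Y$, \eqref{eq:main} then holds for large $l$ with twice the constant. If $|Y^l|\to\infty$, we argue as in \cite{JW,W}. The center of mass is conserved, so the length of the longest edge tends to infinity. Since $E$ decreases, $q_{ij}$ stays bounded below on all edges. Evaluating $Z=w_{ij}/q_{ij}$ on the longest edge shows that $Z\to0$, and \eqref{eq:main} again holds for large $l$.
\end{proof}

\section{Local minimizers and the continuum energy}\label{sec:continuum}

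For $m\ge2$, the scale invariant energy of \cite{CHMP} is, up to an additive constant,
\begin{equation}\label{eq:continuum}
\Ec[T]=\int_\Omega\Phi(DT)\rho_X\,dx+\log I_m(\rho_Y).
\end{equation}
Here $\Phi(M)$ is the average of $\log|M\omega|^2$ over unit vectors $\omega$, the function $\rho_Y$ is the density of $T_\#(\rho_X\,dx)$, and
\[I_2(\rho)=\int\rho^2\,dy,\qquad I_m(\rho)=\iint\frac{\rho(y)\rho(y')}{|y-y'|^2}\,dy\,dy'\quad\text{for }m\ge3.\]

\subsection{Nonconvergence of local minimizers}

The energy \eqref{eq:continuum} is derived from configurations $y_i=L_nT(x_i)$, where $L_n=s_n/h_n\to\infty$ and $h_n\to0$. For a general sequence $Y_n$ with affinities $P_n$, we express convergence of its two terms as follows.
\begin{itemize}
\item[(R)] {\bf Repulsion.} The measures $\frac1n\sum_i\delta_{y_i/L_n}$ converge weakly to a probability density $\rho_Y$ with $I_m(\rho_Y)<\infty$. If $m=2$, then $L_n^2/n\to0$ and $L_n^2Z_n/(2\pi n^2\log L_n)\to I_2(\rho_Y)$. If $m=3$, then $L_n^2Z_n/n^2\to I_3(\rho_Y)$.
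\item[(A)] {\bf Attraction.} The variables $X_n=\log\big((1+|z|^2)/s_n^2\big)$ are uniformly integrable under $P_n$.
\end{itemize}
The normalizations in (R) are those of \cite{CHMP}. The mean of $X_n$ is the rescaled attraction $A-2\log s_n$. Condition (A) holds whenever $X_n$ converges in law, with its first absolute moment, to an integrable limit such as the integrand of the continuum attraction.

\begin{theorem}[Nonconvergence]\label{thm:nolimit}
Let $m\in\{2,3\}$ and let $P_n$ be arbitrary affinities. Let $Y_n$ be stable configurations that satisfy (R) with $L_n\to\infty$.
\begin{enumerate}[(i)]
\item If $m=2$, then for every $0<\gamma<1$,
\[\limsup_{n\to\infty}P_n(|z|\le L_n^\gamma)\le4\gamma,\qquad\text{while}\qquad P_n(|z|\le\log L_n)\ge\frac{1-o(1)}{2\log L_n}.\]
\item If $m=3$, then $P_n(|z|\le r_n)\to0$ whenever $r_n=o(L_n)$.
\end{enumerate}
In both cases, (A) fails for every positive sequence $s_n=o(L_n)$.
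\end{theorem}
\begin{proof}
We omit the index $n$. The proof has three steps.

1. Let $m=2$. For fixed $a>0$, weak convergence gives
\[\frac{L^2}{n^2}F(aL^{-2})\longrightarrow a\iint e^{-a|y-y'|^2}\rho_Y(y)\rho_Y(y')\,dy\,dy'.\]
The right side tends to $\pi I_2(\rho_Y)$ as $a\to\infty$. By the monotonicity of $F$ and (R),
\begin{equation}\label{eq:Flower}
F(t)\ge(1-o(1))\frac Z{2\log L}\qquad\text{uniformly for }t\ge t_0:=L^{-2}\log L.
\end{equation}
Condition (R) also gives $n=o(Z/\log L)$. Put $t_1=L^{-2\gamma}$. By \eqref{eq:mixture} and \eqref{eq:Flower},
\[\sum_{i,j}w_{ij}e^{-t_1(1+|z_{ij}|^2)}=\int_{t_1}^\infty e^{-t}F(t)\frac{dt}t\le Z+n-\int_{t_0}^{t_1}e^{-t}F(t)\frac{dt}t\le(\gamma+o(1))Z.\]
Thus $Q(|z|\le L^{\gamma'})\le\gamma+o(1)$ whenever $\gamma'<\gamma$. Letting $\gamma$ decrease to $\gamma'$, we find that $\limsup Q(|z|\le L^\gamma)\le\gamma$ for all $\gamma\in(0,1)$. It follows that $\E_Qw\to0$ and that $\limsup\E_Q\min\{1,L^{2\gamma}/|z|^2\}\le\gamma$. Now \eqref{eq:comp2} with $r=L^\gamma$ gives $\limsup P(|z|\le L^{\gamma'})\le4\gamma$ for $\gamma'<\gamma$. This proves the first claim in (i).

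The second identity in \eqref{eq:mixture} and \eqref{eq:Flower} give $\E_Qw\ge(1-o(1))/(2\log L)$. The second claim follows, because
\[\E_Qw=\E_Pw\le P(|z|\le\log L)+(\log L)^{-2}.\]

2. Suppose that $m=2$ and (A) holds. Then $P(|z|\le Ms)\ge\frac12$ for some fixed $M$. By (i) with $\gamma=1/9$, we have $Ms>L^{1/9}$ for large $n$. On the event $\{|z|\le\log L\}$ it follows that $X\le-(\frac29-o(1))\log L$. Hence
\[\E_P\big[|X|\,\mathbf 1\{|X|\ge\tfrac15\log L\}\big]\ge\tfrac19-o(1),\]
which contradicts uniform integrability.

3. Let $m=3$, and consider the measures $\nu_n=L^2n^{-2}\sum_{i\ne j}w_{ij}\delta_{z_{ij}/L}$. They converge vaguely on $\R^3\setminus\{0\}$ to the measure $\nu$ with density $|\zeta|^{-2}\int\rho_Y(y)\rho_Y(y-\zeta)\,dy$. By (R), their masses converge to the mass of $\nu$, so they converge weakly on $\R^3$. As $\nu$ has no atom at the origin, $\E_Q[r/\sqrt{r^2+|z|^2}]\to0$ whenever $1\le r=o(L)$. This expectation also bounds $\E_Qw$, so \eqref{eq:comp3} gives (ii). Taking $r=\sqrt{sL}$ in (ii) shows that $X\to\infty$ in probability, and (A) fails.
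\end{proof}

\begin{remark}
Theorem \ref{thm:nolimit} makes no reference to the data. Suppose a stable planar picture of size $L$ looks like an even cloud, in the sense of (R). If all but a vanishing fraction of neighbors are drawn within distance $s$, then (i) forces $s\ge L^{1/4-o(1)}$. In $\R^3$, an even cloud can be stable only if neighbors are drawn at macroscopic distances.
\end{remark}

\subsection{Existence and nonexistence in equal dimensions}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Let $\rho_X$ be a Lipschitz probability density that is bounded between positive constants. For $1\le p\le\infty$, we minimize $\Ec$ over the maps $T\in W^{1,p}(\Omega;\R^d)$ whose pushforward has a density $\rho_Y\in L^2$.

\begin{theorem}\label{thm:P1}
Let $d=m$.
\begin{enumerate}[(i)]
\item If $d=2$, then $\inf\Ec=\int_\Omega\rho_X\log\rho_X\,dx$. The infimum is attained if and only if $\rho_X=|f'|^2$ for an injective holomorphic function $f$ on $\Omega$. In that case the minimizers are exactly the maps $U\circ f$, where $U$ is a similarity of the plane.
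\item If $d\ge3$, then $\inf\Ec=-\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof has three steps.

1. We first prove the lower bound for $d=2$. In complex notation, write $M\omega=a\omega+b\bar\omega$. Jensen's formula gives $\Phi(M)=\log\max\{|a|^2,|b|^2\}$, while $\det M=|a|^2-|b|^2$. So $\Phi(M)\ge\log|\det M|$. For invertible $M$, equality holds exactly when $ab=0$.

Let $J=|\det DT|$. Outside a null set, $\Omega$ is a countable union of sets on which $T$ is Lipschitz, so the area formula applies there \cite[3.1.8 and 3.2.5]{Fed}. Since the pushforward is absolutely continuous, $J>0$ almost everywhere, and $\rho_Y(y)$ is the sum of $\rho_X/J$ over the preimages of $y$. Hence $\rho_Y\circ T\ge\rho_X/J$ almost everywhere. The positive parts of $\Phi(DT)$ and $\log(\rho_Y\circ T)$ are integrable, so all the integrals below are finite. By Jensen's inequality,
\[\Ec[T]\ge\int\rho_X\log J+\log\int\rho_X\,(\rho_Y\circ T)\ge\int\rho_X\log\big(J\,(\rho_Y\circ T)\big)\ge\int\rho_X\log\rho_X .\]

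2. Suppose that equality holds. Then $DT$ is conformal or anticonformal, and $\rho_Y\circ T=\rho_X/J$ is constant, almost everywhere. After a dilation we may assume that this constant is $1$. The operator norm of $DT$ is then $\sqrt{\rho_X}$, so $T$ is locally Lipschitz. Also $\rho_Y\le1$, so $\int_K\rho_X\le|T(K)|$ for compact $K\subset\Omega$.

We claim that $T$ is injective. The argument is the volume comparison familiar from Lipschitz-volume rigidity (see, e.g., \cite{BI}). Suppose $T(x)=T(x')$ with $x\ne x'$. The closed discs about these points with radii $\delta/\sqrt{\rho_X(x)}$ and $\delta/\sqrt{\rho_X(x')}$ have total mass $(2+o(1))\pi\delta^2$ as $\delta\to0$. Their images lie in one disc of radius $(1+o(1))\delta$, which is a contradiction.

A continuous injective map on a connected planar domain has constant local degree. So $\det DT$ has one sign almost everywhere, and $T$ or $\bar T$ solves the Cauchy-Riemann equations weakly. By Weyl's lemma it is a holomorphic function $f$, and $|f'|^2=\rho_X$. Conversely, an injective holomorphic $f$ with $|f'|^2=\rho_X$ has $\rho_Y=\mathbf 1_{f(\Omega)}$ and attains the bound. Finally, $|f'|$ determines $f$ up to a rigid motion.

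3. It remains to construct minimizing sequences. For small $\delta>0$, choose finitely many disjoint closed balls $B(a_l,r_l)\subset\Omega$ with $r_l\le\delta$ that cover all but measure $\delta$. Fix $\lambda\in(0,1]$ and numbers $\lambda_l\in[\lambda,1]$. Let $T_\delta$ be the identity outside the balls. Inside them, set $T_\delta(a_l+r\omega)=a_l+\psi_l(r)\omega$ for unit vectors $\omega$. Here $\psi_l(r)=\lambda_lr$ for $r\le(1-\delta)r_l$, and $\psi_l$ continues affinely to $\psi_l(r_l)=r_l$.

The map $T_\delta$ is a bi-Lipschitz homeomorphism of $\Omega$ that moves points by at most $\delta$. The singular values of its derivative lie in $[\lambda,1/\delta]$. The complement of the inner balls has measure $O(\delta)$, so it contributes $O(\delta\log(1/\delta))$ to the attraction.

For $d=2$, let $\rho_{\max}=\sup\rho_X$, and take $\lambda^2=\inf\rho_X/\rho_{\max}$ and $\lambda_l^2=\rho_X(a_l)/\rho_{\max}$. As $\delta\to0$, the attraction tends to $\int\rho_X\log(\rho_X/\rho_{\max})$, and $I_2(\rho_Y)=\int\rho_X^2/J$ tends to $\rho_{\max}$. This completes (i).

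For $d\ge3$, take $\lambda_l=\lambda$. The attraction tends to $2\log\lambda$. The densities $\rho_Y$ are bounded by $\lambda^{-d}\rho_{\max}$ and converge weakly to $\rho_X$. Since $|y|^{-2}$ is locally integrable, $I_d(\rho_Y)\to I_d(\rho_X)$. Hence $\inf\Ec\le2\log\lambda+\log I_d(\rho_X)$, and we let $\lambda\to0$.
\end{proof}

\begin{remark}
In the plane, a minimizer can exist only if $\log\rho_X$ is harmonic. For uniform data, the identity is the unique minimizer up to similarity. Even in this well-posed case, Theorem \ref{thm:nolimit} shows that discrete minimizers, local or global, do not converge to it in the sense of (R) and (A). For this notion of convergence, problem (P2) of \cite{CHMP} therefore has a negative answer when $d=m=2$.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

On data of fixed intrinsic dimension, the attraction energy controls the repulsion at every local minimizer of t-SNE. A local minimizer can therefore have a large loss only if it draws neighbors far apart. The same second variation shows that, in the dimensions used for visualization, the configurations underlying the continuum energy of \cite{CHMP} are not stable.

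\subsection{Future work}

\begin{itemize}
\item[(Q1)] Does gradient descent from a standard initialization keep $D$ bounded as $n\to\infty$? Corollary \ref{cor:GD} would then bound the crowding of its late iterates uniformly in $n$.
\item[(Q2)] What is the optimal power of $D$ in \eqref{eq:main}? Our constants are large, and smaller ones would be needed to use Corollary \ref{cor:certificate} as a practical diagnostic.
\item[(Q3)] For $1\ll|z|\ll t^{-1/2}$, the formulas \eqref{eq:formulas} give $D^2\phi:(I-\Gamma_t)=2(m-4)t+o(t)$. So compression waves stop lowering the attraction at $m=4$. Can the continuum energy describe local minimizers when $m\ge5$?
\end{itemize}

\appendix
\section{Estimates for the random graphs}\label{app:graphs}

\begin{lemma}\label{lem:graphs}
In models (G1) and (G2), Assumption \ref{ass:main} holds with probability tending to one, with $k=nh^d$ and with $\Lambda$ independent of $n$. In model (G2) there is $c_0>0$ such that the following also hold with probability tending to one.
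\begin{enumerate}[(i)]
\item In a given grid of mesh comparable to $h$, every cell contains at most $Ck$ points, and every cell inside $\Omega$ contains at least $ck$ points.
\item For all $i\ne j$ we have $p_{ij}\le C/(nk)$. If $|x_i-x_j|\le c_0h$, then also $p_{ij}\ge c/(nk)$.
\item The graph of $P$ is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider (G1), and let $r_i$ be the distance from $x_i$ to its $k$th nearest neighbor. No point lies in more than $k$ of the open balls $B(x_i,r_i/2)$. Indeed, if $r_i$ is largest among the balls containing a point, then their centers are all at distance less than $r_i$ from $x_i$. Integrating against $\mu$ gives $\frac1n\sum_ir_i^d\le Ch^d$. Locality follows from H\"older's inequality, since $d\ge2$.

Let $N(R)$ be the number of pairs within distance $Rh$. The Voronoi cells of a maximal $h/2$-separated subset of the support have diameter at most $h$. Each is within distance $Rh$ of at most $CR^d$ cells. If cell $a$ contains $n_a$ points, then $N(R)\le CR^d\sum_an_a^2\le CR^dN(1)$. The variable $N(1)$ has mean at most $Cnk$ and variance at most $C(n^2h^d+n^3h^{2d})\le Cnk^2$. Chebyshev's inequality gives the dimension bound with probability at least $1-C/n$.

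In (G2), claim (i) follows from the Chernoff bound and a union bound, since $k/\log n\to\infty$. Choose $c_0$ with $\eta(c_0/\inf\sigma)>0$. As $\Omega$ is Lipschitz, each set $\Omega\cap B(x,c_0h/3)$ with $x\in\Omega$ contains a grid cell once the mesh is a small multiple of $h$. It therefore contains at least $ck$ points. Summing over cells, and using the monotonicity and the moments of $\eta$, we obtain
\[ck\le\sum_{j\ne i}\eta\Big(\frac{|x_i-x_j|}{\sigma(x_i)h}\Big)\le\sum_{j\ne i}\eta\Big(\frac{|x_i-x_j|}{\sigma(x_i)h}\Big)\Big(1+\frac{|x_i-x_j|^2}{h^2}\Big)\le Ck\]
for every $i$. This gives (ii) and locality, and the dimension bound follows from (i). Finally, any path in $\Omega$ can be followed by a chain of sample points with steps at most $c_0h$, which gives (iii).
\end{proof}

\end{document}
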